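\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Sl}{\mathcal{S}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When Relevance and Quantity Multiply:\\
The Minimax Regret of Contextual Two-Stage Linear Programs}
\author{Claude}
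\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well one can decide in a new context using demands observed in other contexts. The decision problem is any nontrivial two-stage linear program with uncertain right-hand side, the Newsvendor being the simplest case. The distribution of the $k$-th most relevant sample lies within $p$-Wasserstein distance $d_k$ of the target. We characterize the minimax regret over all policies, for every configuration of contexts and every $p\in[1,\infty]$, up to constants that depend only on the program. For $p=\infty$ it is the largest value over $k$ of the \emph{product} of $\min\{d_k,1\}$ and $k^{-1/2}$. The best Weighted Empirical Risk Minimization policy, in a class that contains nearest-neighbor and kernel methods, obtains the largest value of their \emph{minimum}. Weighting can therefore be polynomially suboptimal for every $p>1$. With $n$ contexts spread over $s\ge2$ dimensions its regret is of order $n^{-1/(s+2)}$, while the optimal order for $p=\infty$ is $n^{-1/s}$. No density, margin or growth condition is needed. The proof rests on a stability property: the optimal decisions of these programs are Lipschitz in the $\infty$-Wasserstein distance, uniformly over all distributions. The optimal policy locates the decision with many distant samples and refines it with few close ones. A variant that knows only the ranking of the samples is optimal up to logarithms for all $p$ at once.

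\medskip
\noindent\textbf{keywords:} contextual stochastic optimization, two-stage linear programs, newsvendor, minimax regret, weighted empirical risk minimization, data quality
\end{abstract}

\section{Introduction}\label{sec:intro}

A distributor must decide how much stock to place in each of its warehouses before a holiday weekend. Once orders arrive, it will serve them by solving a transportation problem. Its records contain a dozen comparable holidays, and thousands of ordinary days on which demand was somewhat different. What are these two kinds of records worth together?

The usual way to combine them is to give each record a weight that reflects the similarity of its context, and to minimize the weighted average cost. This is Weighted Empirical Risk Minimization (Weighted ERM). Weights concentrated on the holidays give a noisy objective, and weights spread over all days give a biased one. If the ordinary days are off by $\zeta$ and there are $k$ holidays, the best compromise has regret of order $\min\{\zeta,k^{-1/2}\}$. This is the order that the better of the two sources achieves alone.

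\citet{BMM23} introduced a context-dependent notion of worst-case regret to study such trade-offs. They computed it exactly for every Weighted ERM policy in the Newsvendor problem, with relevance measured in the Kolmogorov distance. Their motivating question is wider: which performance is \emph{achievable} with the data at hand? Answering it requires considering all policies. They also ask what happens for other distances, the Wasserstein distance in particular, and for problems other than the Newsvendor. We answer these questions together, up to constant factors, for two-stage linear programs. If ordinary days displace demand by at most $\zeta$, the distributor can achieve regret of order $\zeta\cdot k^{-1/2}$, and no better.

\subsection{Main Contributions}

We number the $n$ samples by increasing dissimilarity $d_1\le\dots\le d_n$ to the new context, and set $d_{n+1}=\infty$. The distribution of sample $i$ is assumed to be within $p$-Wasserstein distance $d_i$ of the out-of-sample distribution. The strongest form of this assumption, $p=\infty$, holds whenever demand is generated as $y=f(x,\varepsilon)$ with $f$ Lipschitz in the context $x$ and arbitrary noise $\varepsilon$ independent of $x$. Our results are expressed through the index
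\begin{equation}\label{eq:rho}
\rho_p(\x)=\max_{1\le k\le n+1}\ \frac{\min\{1,\ d_k\,k^{1/(2p)}\}}{\sqrt k}.
\end{equation}
Its extreme cases are
\[
\rho_1(\x)=\max_k\ \min\{d_k,\ k^{-1/2}\}
\qquad\text{and}\qquad
\rho_\infty(\x)=\max_k\ \min\{d_k,1\}\cdot k^{-1/2}.
\]

\subsubsection{Performance characterization: beyond weighting}

\begin{theorem*}[Main result, informal version]
Fix a two-stage linear program with uncertain right-hand side in which no decision is optimal for all demands. For every configuration of contexts $\x$ and every $p\in[1,\infty]$, the minimax regret over all policies is of order $\rho_p(\x)$, and the regret of the best Weighted ERM policy is of order $\rho_1(\x)$. The constants depend only on the program.
\end{theorem*}

The formal statements are Theorems~\ref{thm:werm} and~\ref{thm:main}. They contain no logarithmic factors, and their lower bounds hold for each individual program.

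The upper bound starts from a structural fact (Proposition~\ref{prop:stable}). If every demand scenario is displaced by at most $r$, the set of optimal decisions moves by $O(r)$, however flat the expected cost is. Distant samples therefore say \emph{where} a good decision lies, even when they say little about what it costs. Within a region of size $r$, a batch of $k$ close samples then brings the regret down to order $r/\sqrt k$. Our policy applies this idea at every scale by a bisection that solves one linear program per round. A small random tilt of each program keeps the errors of the rounds from adding up.

\subsubsection{New insights on the value of data}

First, samples of different relevance are complements. In the Newsvendor problem with two sources we obtain an exact product formula, in the limit where the distant source is abundant (Proposition~\ref{prop:exact}).

Second, the familiar nonparametric rates are not optimal for these problems. When demand drifts by $\Delta$ per period, the optimal regret for $p=\infty$ is of order $\Delta^{1/2}$, against $\Delta^{1/3}$ for the best weights. With contexts in dimension $s\ge2$ it is of order $n^{-1/s}$, against $n^{-1/(s+2)}$. The former is the distance to the nearest context, so demand noise has no effect on the rate.

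Third, the dissimilarities need not be estimated. One policy that uses only the ranking of the samples is within a factor $O(\log^{3/2}n)$ of optimal for all values of the $d_i$ and of $p$ (Theorem~\ref{thm:rank}).

\subsection{Literature review}

\noindent\textbf{Contextual stochastic optimization.}
Weighted ERM was developed for decision problems by \citet{BK20} and \citet{BR19}, among others. For general Lipschitz problems, \citet{WHH24} bound the regret of kernel weights at a given context by $n^{-1/(s+2)}$ up to logarithms. Faster rates are known under margin conditions \citep{HKM22}. Lipschitz decision rules \citep{LB04,ZYG24} give guarantees on average over random contexts, and the exponent $1/s$ arises in the complexity of that class. Our guarantees hold at each given context, for every design. \citet{HHL26} also prove lower bounds for weighting schemes, and separate concentrated from dispersed weights as we do in the proof of Theorem~\ref{thm:werm}.

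\smallskip
\noindent\textbf{Newsvendor problem and heterogeneous data.}
The closest work is \citet{BMM23}, whose formulation we adopt. For the $1$-Wasserstein distance they give an upper bound on the regret of ERM. Their exact results concern the Kolmogorov distance, which is not comparable with the $\infty$-Wasserstein distance, so our findings do not conflict with theirs. Minimax Newsvendor policies for i.i.d.\ data are due to \citet{BM23} for relative regret and \citet{KM26} for absolute regret. \citet{BMM22} study a single level of heterogeneity in the large-sample limit. \citet{MM12} bound the error of weighted learning under drift. \citet{KAW25} use the same $p$-Wasserstein model as ours and optimize the weights of an empirical distribution, while \citet{REMK24} intersect Wasserstein balls around several sources. These analyses control the error in the distribution or in the objective, which can be much larger than the optimal regret.

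\smallskip
\noindent\textbf{Stability and search.}
Quantitative stability results for the solutions of stochastic programs typically require strong convexity or a growth condition, with constants that depend on the distribution \citep{RS96,CS18}. Proposition~\ref{prop:stable} is closer to the sensitivity theorems of \citet{CGST86}, and to the proximity bounds of \citet{CEPVW21} for stochastic integer programs, which do not depend on the number of scenarios. We derive it from the error bound of \citet{H52}. Our policies borrow from proximity-based scaling \citep{HS90}, from noisy bisection \citep{BZ74,ZCDL16}, and from the adaptation method of \citet{L90}, a form of which \citet{HW23} use for drifting data.

\subsection{Notation and proofs}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm on outcomes, $b^+=\max\{b,0\}$, and $\delta_y$ for the point mass at $y$. The right and left derivatives of a convex function $g$ on an interval are $g'_+$ and $g'_-$. The derivative of $\ell(\cdot,y)$ at $a$ in direction $u$ is $\ell'(a,y;u)$. We read $1/p$ as $0$ when $p=\infty$. \textit{The Appendix contains the proofs.}

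\section{Problem Formulation}\label{sec:formulation}

The decision $a$ belongs to a polytope $\A=\{a\in\R^m:\ip{\nu}{a}\ge b_\nu,\ \nu\in\mathcal N\}$ of diameter $D$. The outcome $y$ belongs to a compact convex subset $\Y$ of a finite-dimensional normed space. The loss is
\begin{equation}\label{eq:loss}
\ell(a,y)=\max_{j\in\mathcal J}\ \{\ip{\alpha_j}{a}+\beta_j(y)\},
\end{equation}
where $\mathcal J$ is finite and the $\beta_j$ are affine. A piece $j$ is \emph{active} at $(a,y)$ if it attains the maximum. We scale the norm on outcomes so that every $\beta_j$ is $1$-Lipschitz, and we let $G=\max_j|\alpha_j|$.

By linear programming duality, every two-stage cost
\[
\ell(a,y)=\ip{c_1}{a}+\min_z\{\ip{c_2}{z}:\ M_1a+M_2z\ge M_3y+h\}
\]
that is finite on $\A\times\Y$ has the form \eqref{eq:loss}. Examples include shipment planning, assemble-to-order systems, capacity planning with flexible resources, and appointment scheduling. The Newsvendor loss $(1-q)(a-y)^++q(y-a)^+$ on $\A=\Y=[0,1]$ is the simplest.

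We assume throughout that the problem is \emph{nontrivial}: no decision minimizes $\ell(\cdot,y)$ over $\A$ for all $y\in\Y$ at once. Otherwise zero regret is achieved without data. The expected loss and the regret under a distribution $F$ on $\Y$ are
\[
L(a,F)=\E_{y\sim F}[\ell(a,y)],\qquad R(a,F)=L(a,F)-\min_{a'\in\A}L(a',F).
\]

\noindent\textbf{Data-generation process.}
The contexts $\x=(x_0,x_1,\dots,x_n)$ are fixed, with $n\ge1$, and $x_0$ is the new one. A nonnegative dissimilarity function gives the numbers $d_i=d(x_0,x_i)$. We assume $d_1\le\dots\le d_n$ and put $d_0=0$, $d_{n+1}=\infty$. The outcomes $y_i\sim F_i$ are independent, and $F_0$ is the out-of-sample distribution. The distance $W_p(F,F')$ is the smallest $L^p$ norm of $\|y-y'\|$ over couplings of $y\sim F$ and $y'\sim F'$.

\begin{definition}[Local condition of order $p$]\label{def:local}
The distributions $F_0,\dots,F_n$ on $\Y$ satisfy the local condition of order $p\in[1,\infty]$ if $W_p(F_i,F_0)\le d_i$ for every $i$.
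\end{definition}

For scalar demand, the condition of order $\infty$ says that each quantile of $F_i$ is within $d_i$ of the same quantile of $F_0$. Finite orders allow large displacements with small probability.

\smallskip
\noindent\textbf{Policies and objective.}
A policy $\pi$ maps $\x$ and $\mathbf y=(y_1,\dots,y_n)$ to a possibly random decision in $\A$. Following \citet{BMM23}, we evaluate it by
\[
\Reg_p(\pi,\x)=\sup_{F_0,\dots,F_n}\ \E\big[R(\pi(\x,\mathbf y),F_0)\big],
\]
where the supremum is over the distributions allowed by Definition~\ref{def:local}. The minimax regret is $\Reg_p^*(\x)=\inf_\pi\Reg_p(\pi,\x)$. The index \eqref{eq:rho} satisfies $(n+1)^{-1/2}\le\rho_p(\x)\le\rho_1(\x)\le1$.

\smallskip
\noindent\textbf{Benchmark class of policies.}

\begin{definition}[Weighted ERM]\label{def:werm}
A Weighted ERM policy has weights $w_i\ge0$ that sum to one and depend only on $\x$. It returns a minimizer of $\sum_iw_i\ell(a,y_i)$ over $\A$, with any rule for ties.
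\end{definition}

This is the class studied by \citet{BMM23}. It contains ERM, $k$-Nearest Neighbors, and all nonnegative kernels with all bandwidths. It does not contain weights fitted to the outcomes.

\section{Main Results: Optimal Policies and Their Performance}\label{sec:main}

Section~\ref{sec:werm} determines what weighting can achieve. Section~\ref{sec:stable} establishes the stability property that allows one to do better. Section~\ref{sec:policy} turns it into a minimax policy, and Section~\ref{sec:rank} treats unknown dissimilarities.

\subsection{Limitation of weighting}\label{sec:werm}

The usual analysis of $k$-Nearest Neighbors adds a bias of order $d_k$ to a sampling error of order $k^{-1/2}$. The best choice of $k$ gives the order $\rho_1(\x)$. One might hope that other weights, or a finer analysis, would profit from a local condition of higher order. They do not.

\begin{theorem}\label{thm:werm}
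There are constants $c,C>0$, depending only on $(\ell,\A,\Y)$, such that the following holds for all $n$, $\x$ and $p\in[1,\infty]$. Every Weighted ERM policy $\pi$ has $\Reg_p(\pi,\x)\ge c\,\rho_1(\x)$, and some $k$-Nearest Neighbors policy $\pi$ has $\Reg_p(\pi,\x)\le C\rho_1(\x)$.
\end{theorem}

The proof uses two instances. In the first, the expected cost is nearly flat between two distant decisions, and concentrated weights often pick the wrong one. In the second, the expected cost has a sharp minimum, and dispersed weights misplace it. A single vector of weights cannot handle both.

\subsection{Stability of decisions under displaced data}\label{sec:stable}

Let $\mathcal E\subset\R^m$ be the finite set consisting of the differences $\alpha_j-\alpha_{j'}$, the vectors $\pm\nu$ for $\nu\in\mathcal N$, and the coordinate vectors with both signs. By the theorem of \citet{H52}, there is a constant $H\in[1,\infty)$ with the following property:
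\begin{equation}\label{eq:hoffman}
\begin{gathered}
\text{if a finite system $\ip{e_i}{u}\ge b_i$ with all $e_i\in\mathcal E$ has a solution,}\\
\text{then it has a solution with $|u|\le H\max_ib_i^+$.}
\end{gathered}
\end{equation}
For the Newsvendor, $H=1$. A \emph{slice} is a nonempty subset of $\A$ obtained by fixing some coordinates, possibly none.

The slope of a convex function in direction $a'-a$ is larger at $a'$ than at $a$. The next lemma shows that this monotonicity survives a displacement of the outcome, provided the direction is slightly corrected. The same correction works for all outcomes, so the inequality can be averaged over any distribution.

\begin{lemma}\label{lem:cone}
Let $a,a'$ belong to a slice $\Sl$, let $r\ge0$, and put $v=a'-a$. Define the cone
\[
\mathcal K=\{u\in\R^m:\ \ip eu\ge0\ \text{ for all }e\in\mathcal E\text{ with }\ip ev\ge-2r\}.
\]
Then $\mathcal K$ contains a point within distance $2Hr$ of $v$. For every $u\in\mathcal K$, the direction $u$ is feasible for $\Sl$ at $a$, the direction $-u$ is feasible at $a'$, and
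\begin{equation}\label{eq:mono}
\ell'(a,y;u)+\ell'(a',y';-u)\le0\qquad\text{whenever }\|y-y'\|\le r.
\end{equation}
\end{lemma}

\begin{proposition}\label{prop:stable}
For all distributions $F,F'$ on $\Y$, the sets of minimizers of $L(\cdot,F)$ and $L(\cdot,F')$ over $\A$ are within Hausdorff distance $2H\,W_\infty(F,F')$.
\end{proposition}

It matters here that the uncertainty is in the right-hand side. For the loss $ay$ on $\A=[-1,1]$, whose cost coefficient is uncertain, the distributions $\delta_\epsilon$ and $\delta_{-\epsilon}$ have optimal decisions at opposite ends of $\A$.

We next give a statistical version of this property. By Definition~\ref{def:local} we may attach to each sample an unobserved copy $y_i^0\sim F_0$, so that the pairs $(y_i,y_i^0)$ are independent and $\|y_i-y_i^0\|$ has $L^p$ norm at most $d_i$. Fix a slice $\Sl$ and a coordinate $l$, and define the \emph{profile}
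\[
g(z)=\min\{L(a,F_0):a\in\Sl,\ a_l=z\},\qquad z\in I=\{a_l:a\in\Sl\}.
\]
For a batch $B$ of $k$ sample indices and a \emph{tilt} $\theta\in\R$, let $\hat z(B,\theta)$ be the $l$-th coordinate of the lexicographically smallest solution of the linear program
\begin{equation}\label{eq:tilted}
\min_{a\in\Sl}\ \frac1k\sum_{i\in B}\ell(a,y_i)-\theta a_l.
\end{equation}

\begin{lemma}\label{lem:test}
The profile $g$ is convex and $GH$-Lipschitz. Fix a window $[A,A+T]\subset I$ with $T>0$, and a batch $B$ of size $k$ such that
\begin{equation}\label{eq:safe}
\Prob\big(\|y_i-y_i^0\|>T/(32H)\big)\le k^{-1/2}\qquad\text{for all }i\in B.
\end{equation}
There are random variables $\xi^-,\xi^+\ge0$, determined by $(y_i,y_i^0)_{i\in B}$, such that for all $\theta$,
\begin{align}
\hat z(B,\theta)\ge A+T/2\quad&\Longrightarrow\quad g'_+(A+3T/8)\le\theta+\xi^-,\label{eq:right}\\
\hat z(B,\theta)\le A+T/2\quad&\Longrightarrow\quad g'_-(A+5T/8)\ge\theta-\xi^+.\label{eq:left}
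\end{align}
Each of them satisfies $\E[\xi^2]\le16G^2H^2/k$ and $\Prob\big(\xi>(4+\lambda)GH/\sqrt k\big)\le e^{-\lambda^2/8}$ for all $\lambda\ge0$.
\end{lemma}

Thus one linear program tests the slope of the true profile with the accuracy $k^{-1/2}$ of i.i.d.\ data. Displacements up to a fixed fraction of $T$ affect only the location at which the slope is tested.

\subsection{Tilted bisection and the minimax regret}\label{sec:policy}

An error $\eta$ in the slope costs at most $\eta T$ on a window of length $T$. A long window therefore needs many samples, but by Lemma~\ref{lem:test} they may be distant. A short window needs close samples, but only a few. We call it a \emph{right move} to replace a window by its right three quarters, and a \emph{left move} to replace it by its left three quarters.

\begin{definition}[Tilted bisection with resolution $\tau>0$]\label{def:policy}
The policy $\pi^\tau$ fixes the coordinates $l=1,\dots,m$ in turn. For coordinate $l$, let $\Sl$ be the slice given by the earlier choices, and start from the window $I$, of length $T_0$.
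\begin{enumerate}
\item There is one round for each $j\ge0$ with $T_j:=(3/4)^jT_0\ge\tau$.
\item Round $j$ receives a batch $B_j$ of $k_j=\lceil(T_j/\tau)^2\rceil$ samples. The batches are consecutive blocks of the list $l,\,l+m,\,l+2m,\dots$, assigned in reverse order, so that the last round receives the most relevant samples.
\item In round $j$, draw $\theta_j=\pm8GH\tau/T_j$ with an independent fair sign. Move right if $\hat z(B_j,\theta_j)$ is at least the midpoint of the current window, and move left otherwise.
\item Fix $a_l$ at the midpoint of the final window.
\end{enumerate}
\end{definition}

Like $k$-Nearest Neighbors, this policy depends on the contexts through their ranking and one parameter. It solves a logarithmic number of linear programs per coordinate.

\begin{proposition}\label{prop:upper}
If $\tau\ge3\sqrt m\,(D+32H)\rho_p(\x)$, then there are enough samples to form the batches, and $\Reg_p(\pi^\tau,\x)\le C_0\,mGH\tau$ for an absolute constant $C_0$.
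\end{proposition}

Each round can lose an amount of order $GH\tau$, so summing over rounds would cost a logarithmic factor. The proof avoids this sum. A costly move shows that the slope is small on a short interval just inside the new window. Because of the random tilts, the search enters that interval with constant probability, and it can then lose little more.

\begin{proposition}\label{prop:lower}
There is $c>0$, depending only on $(\ell,\A,\Y)$, such that $\Reg_p(\pi,\x)\ge c\,\rho_p(\x)$ for all $n$, $\x$, $p$ and all policies $\pi$.
\end{proposition}

The main step is to show that every nontrivial program contains, at every small scale, a choice between two decisions that depends on the probability of a small displacement of demand. Together, the two propositions give our main result.

\begin{theorem}\label{thm:main}
For every $n\ge1$, every configuration of contexts $\x$ and every $p\in[1,\infty]$,
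\[
c\,\rho_p(\x)\ \le\ \Reg_p^*(\x)\ \le\ C_1\,m^{3/2}GH(D+H)\,\rho_p(\x),
\]
where $c>0$ depends only on $(\ell,\A,\Y)$ and $C_1$ is an absolute constant.
\end{theorem}

\begin{remark}[Local conditions between all pairs]
All instances used in our lower bounds satisfy $W_p(F_i,F_j)\le|d_i-d_j|$ for $0\le i,j\le n$. When $d$ is a metric, Theorems~\ref{thm:werm} and~\ref{thm:main} therefore remain true if one requires $W_p(F_i,F_j)\le d(x_i,x_j)$ for every pair.
\end{remark}

\subsection{Unknown dissimilarities}\label{sec:rank}

A decision-maker may be able to rank samples, for instance by age, without knowing the $d_i$ or $p$. The batch size can then be chosen from the data in each round.

\begin{definition}[Rank-based bisection]\label{def:rank}
Let $N=\lceil\log_{4/3}(n+1)\rceil$, $\Lambda=4+\sqrt{8\log(2^{mN+1}n^2)}$ and $\eta_k=\Lambda GH/\sqrt k$. The policy $\pi^{\rm rank}$ fixes the coordinates in turn. For each one it starts from the window $I$, makes $N$ moves (none if $I$ is a point), and takes the final midpoint. To choose a move in a window with midpoint $z$, it scans $k=1,\dots,n$:
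\begin{itemize}
\item if $\hat z(\{1,\dots,k\},-\eta_k)\ge z$, it moves right and ends the scan;
\item otherwise, if $\hat z(\{1,\dots,k\},\eta_k)\le z$, it moves left and ends the scan.
\end{itemize}
If neither case ever occurs, it moves left.
\end{definition}

\begin{theorem}\label{thm:rank}
There is an absolute constant $C_2$ such that, for all $d_1\le\dots\le d_n$ and all $p\in[1,\infty]$,
\[
\Reg_p(\pi^{\rm rank},\x)\le C_2\,m^{3/2}GH(D+H)\,\rho_p(\x)\,\log^{3/2}(2n).
\]
\end{theorem}

\section{New Insights on the Value of Data}\label{sec:insights}

\subsection{Achievable performance in three configurations}

\begin{corollary}\label{cor:rates}
For every nontrivial program, the regret of the best Weighted ERM policy and the minimax regret have the orders given in Table~\ref{tab:rates}.
\end{corollary}

\begin{table}[h!]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
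Configuration & Best Weighted ERM & Minimax, $p<\infty$ & Minimax, $p=\infty$\\
\hline
Two sources & $\zeta$ & $\zeta\,k^{-(p-1)/(2p)}$ & $\zeta\,k^{-1/2}$\\
Drift & $\Delta^{1/3}$ & $\Delta^{p/(2p+1)}$ & $\Delta^{1/2}$\\
Dimension $s$ & $n^{-1/(s+2)}$ & $n^{-1/s}+n^{-p/(2p+s)}$ & $n^{-1/s}+n^{-1/2}$
\end{tabular}
\caption{\textbf{Order of the worst-case regret.} Two sources: $k$ samples have dissimilarity $0$ and the others $\zeta$, with $1\le k\le\zeta^{-2}$ and $n\ge 2k/\zeta^2$. Drift: $d_i=i\Delta$, with $n\ge1/\Delta\ge1$. Dimension $s$: $d_i$ is of order $(i/n)^{1/s}$.}
\label{tab:rates}
\end{table}

In each row the gap is polynomial for every $p>1$. When all dissimilarities equal $\zeta\le1$, in contrast, $\rho_p(\x)=\max\{\zeta,(n+1)^{-1/2}\}$ for every $p$, and weighting has the optimal order. The gain comes from having samples at several levels of relevance.

The last row describes contexts spread over an $s$-dimensional region. There, the mean demand at $x_0$ cannot in general be estimated faster than $n^{-1/(s+2)}$ \citep{S80}. Good decisions are thus available before good forecasts are. In dimension two and for $p=\infty$, the regret has the same order as with $n$ samples from $F_0$ itself.

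\subsection{An exact product formula for the Newsvendor}

The constants in Theorem~\ref{thm:main} are large, and we have not tried to optimize them. With two sources, the effect can be computed exactly. Let $V_k$ be the minimax regret of the Newsvendor problem on $[0,1]$ with $k$ i.i.d.\ samples from $F_0$. One has $V_0=q(1-q)$, and $V_k$ is characterized by \citet{KM26}.

\begin{proposition}\label{prop:exact}
In the Newsvendor problem, suppose that $k\ge0$ samples have dissimilarity $0$ and that the other $n-k\ge1$ have dissimilarity $\zeta\in(0,1/2]$. Then
\[
2\zeta V_k\ \le\ \Reg_\infty^*(\x)\ \le\ 2\zeta V_k+\frac1{2\sqrt{n-k}}.
\]
\end{proposition}

An abundant distant source thus multiplies the whole learning curve $k\mapsto V_k$ by $2\zeta$. For example, when $q=0.9$, \citet[Table 1]{BMM23} report that $14$ i.i.d.\ samples guarantee a quarter of the no-data regret. The same $14$ samples then remove at least three quarters of the regret left by unlimited distant data, however small $\zeta$ is. By Theorem~\ref{thm:werm}, the regret of Weighted ERM stays of order $\zeta$ until $k$ exceeds the order $\zeta^{-2}$.

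\subsection{Effective sample size}

\citet{BMM23} observe that only a limited number of samples is useful when data are not fully relevant. In our setting this number is of order $\rho_p(\x)^{-2}$. Tilted bisection reads no sample beyond that index, and by Proposition~\ref{prop:lower} any policy restricted to the first $K$ samples has regret at least $c(K+1)^{-1/2}$. Under drift with $p=\infty$, an optimal policy must therefore look back about $\Delta^{-1}$ periods, while the best weights need only about $\Delta^{-2/3}$. The oldest useful samples have a dissimilarity of order one, although the regret tends to zero with $\Delta$.

\section{Conclusion}

We have characterized, up to constants, the regret achievable from any configuration of contexts in a two-stage linear program with uncertain right-hand side. Weighted ERM has the optimal order for all configurations when $p=1$, and for no larger $p$. The improvement comes from giving samples of different relevance different tasks: distant samples locate the decision and close samples refine it.

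Several questions remain. Our constants involve the Hoffman constant $H$, which can be large, and their best dependence on the program is unknown. We do not know the smallest price of ignoring the dissimilarities, nor whether weights fitted to the outcomes, such as forest weights, can attain $\rho_p$. It is also natural to ask whether Lemma~\ref{lem:cone} extends to multistage programs and to integer decisions.

\begin{thebibliography}{99}
\small
\bibitem[Ban and Rudin(2019)]{BR19} Ban, G.-Y. and Rudin, C. (2019). The big data newsvendor: Practical insights from machine learning. \emph{Operations Research} 67(1), 90--108.
\bibitem[Bertsimas and Kallus(2020)]{BK20} Bertsimas, D. and Kallus, N. (2020). From predictive to prescriptive analytics. \emph{Management Science} 66(3), 1025--1044.
\bibitem[Besbes et~al.(2022)]{BMM22} Besbes, O., Ma, W. and Mouchtaki, O. (2022). Beyond IID: Data-driven decision-making in heterogeneous environments. \emph{Advances in Neural Information Processing Systems} 35.
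\bibitem[Besbes et~al.(2023)]{BMM23} Besbes, O., Ma, W. and Mouchtaki, O. (2023). From contextual data to newsvendor decisions: On the actual performance of data-driven algorithms. arXiv:2302.08424, revised September 2025.
\bibitem[Besbes and Mouchtaki(2023)]{BM23} Besbes, O. and Mouchtaki, O. (2023). How big should your data really be? Data-driven newsvendor: Learning one sample at a time. \emph{Management Science} 69(10).
\bibitem[Burnashev and Zigangirov(1974)]{BZ74} Burnashev, M. V. and Zigangirov, K. Sh. (1974). An interval estimation problem for controlled observations. \emph{Problems of Information Transmission} 10(3).
\bibitem[Claus and Sp\"urkel(2018)]{CS18} Claus, M. and Sp\"urkel, K. (2018). Strong convexity for risk-averse two-stage models with fixed complete linear recourse. arXiv:1812.08109.
\bibitem[Cook et~al.(1986)]{CGST86} Cook, W., Gerards, A. M. H., Schrijver, A. and Tardos, \'E. (1986). Sensitivity theorems in integer linear programming. \emph{Mathematical Programming} 34, 251--264.
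\bibitem[Cslovjecsek et~al.(2021)]{CEPVW21} Cslovjecsek, J., Eisenbrand, F., Pilipczuk, M., Venzin, M. and Weismantel, R. (2021). Efficient sequential and parallel algorithms for multistage stochastic integer programming using proximity. \emph{European Symposium on Algorithms}.
\bibitem[Hochbaum and Shanthikumar(1990)]{HS90} Hochbaum, D. S. and Shanthikumar, J. G. (1990). Convex separable optimization is not much harder than linear optimization. \emph{Journal of the ACM} 37(4), 843--862.
\bibitem[Hoffman(1952)]{H52} Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards} 49(4), 263--265.
\bibitem[Hong et~al.(2026)]{HHL26} Hong, L. J., Huang, W. and Li, X. (2026). Contextual decision making: Predictive or generative. arXiv:2610.32584.
\bibitem[Hu et~al.(2022)]{HKM22} Hu, Y., Kallus, N. and Mao, X. (2022). Fast rates for contextual linear optimization. \emph{Management Science} 68(6).
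\bibitem[Huang and Wang(2023)]{HW23} Huang, C. and Wang, K. (2023). A stability principle for learning under non-stationarity. arXiv:2310.18304.
\bibitem[Keehan et~al.(2025)]{KAW25} Keehan, D. S. T., Anderson, E. J. and Wiesemann, W. (2025). Don't look back in anger: Wasserstein distributionally robust optimization with nonstationary data. arXiv:2510.18566, revised November 2026.
\bibitem[Kumar and Mouchtaki(2026)]{KM26} Kumar, R. and Mouchtaki, O. (2026). What is the value of censored data? An exact analysis for the data-driven newsvendor. arXiv:2602.16842.
\bibitem[Lepski(1990)]{L90} Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and Its Applications} 35(3), 454--466.
\bibitem[Mohri and Mu\~noz Medina(2012)]{MM12} Mohri, M. and Mu\~noz Medina, A. (2012). New analysis and algorithm for learning with drifting distributions. \emph{Algorithmic Learning Theory}.
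\bibitem[R\"omisch and Schultz(1996)]{RS96} R\"omisch, W. and Schultz, R. (1996). Lipschitz stability for stochastic programs with complete recourse. \emph{SIAM Journal on Optimization} 6(2), 531--547.
\bibitem[Rychener et~al.(2024)]{REMK24} Rychener, Y., Esteban-P\'erez, A., Morales, J. M. and Kuhn, D. (2024). Wasserstein distributionally robust optimization with heterogeneous data sources. arXiv:2407.13582.
\bibitem[Stone(1980)]{S80} Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. \emph{Annals of Statistics} 8(6), 1348--1360.
\bibitem[von Luxburg and Bousquet(2004)]{LB04} von Luxburg, U. and Bousquet, O. (2004). Distance-based classification with Lipschitz functions. \emph{Journal of Machine Learning Research} 5, 669--695.
\bibitem[Wainwright(2019)]{W19} Wainwright, M. J. (2019). \emph{High-Dimensional Statistics}. Cambridge University Press.
\bibitem[Wang et~al.(2024)]{WHH24} Wang, Y., Hanasusanto, G. A. and Ho, C. P. (2024). Generalization bounds for contextual stochastic optimization using kernel regression. arXiv:2407.10764.
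\bibitem[Zhang et~al.(2024)]{ZYG24} Zhang, L., Yang, J. and Gao, R. (2024). Optimal robust policy for feature-based newsvendor. \emph{Management Science} 70(4).
\bibitem[Zhu et~al.(2016)]{ZCDL16} Zhu, Y., Chatterjee, S., Duchi, J. and Lafferty, J. (2016). Local minimax complexity of stochastic convex optimization. \emph{Advances in Neural Information Processing Systems} 29.
\end{thebibliography}

\newpage
\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\renewcommand{\theequation}{\thesection-\arabic{equation}}
\renewcommand{\thelemma}{\thesection-\arabic{lemma}}

We write $\rho_p$ for $\rho_p(\x)$. A \emph{common minimizer} of a family of outcomes is a decision that minimizes $\ell(\cdot,y)$ over $\A$ for every $y$ in the family. Since the problem is nontrivial and $\A$ is compact, there are finitely many distinct outcomes $\tilde y_1,\dots,\tilde y_Q$ without a common minimizer. We fix them throughout.

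\section{Proofs for Section~\ref{sec:werm}}

Both of our general lower bounds use the following consequence of nontriviality.

\begin{lemma}\label{lem:pair}
There are $c_0>0$, $t_0\in(0,1]$, a probability vector $\omega\in\R^Q$, outcomes $\bar y_i$ and vectors $h_i$ with $\|h_i\|\le1$, such that for every $t\in[0,t_0]$ the distribution $P_t=\sum_{i=1}^Q\omega_i\delta_{\bar y_i+th_i}$ is supported on $\Y$ and
\[
\Gamma(t):=\min_{a\in\A}\ \{R(a,P_0)+R(a,P_t)\}=c_0t.
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:pair}}]
Consider the set of $\sigma\in[0,1]$ for which the outcomes $\tilde y_1+\sigma(\tilde y_i-\tilde y_1)$, $i\le Q$, have a common minimizer. This set is closed, contains $0$ and does not contain $1$. Let $\sigma_0$ be its largest element, and put
\[
\bar y_i=\tilde y_1+\sigma_0(\tilde y_i-\tilde y_1),\qquad h_i=\frac{\tilde y_i-\tilde y_1}{\max_j\|\tilde y_j-\tilde y_1\|}.
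\]
The common minimizers of the $\bar y_i$ form a nonempty convex set $\Sigma$. Let $a^\circ$ be in its relative interior. Choose $t_1>0$ so small that for $t\in(0,t_1]$:
\begin{itemize}
\item the outcomes $\bar y_i+th_i$ lie in $\Y$ and have no common minimizer;
\item the set of pieces active at $(a^\circ,\bar y_i+th_i)$ does not depend on $t$, and is contained in the set of pieces active at $(a^\circ,\bar y_i)$.
\end{itemize}
The second requirement can be met because there are finitely many pieces, each affine in $t$.

For some $i$, the decision $a^\circ$ does not minimize $\ell(\cdot,\bar y_i+t_1h_i)$, so there is a feasible direction $u$ with $\ell'(a^\circ,\bar y_i+t_1h_i;u)<0$. Choose $\omega$ with positive entries and with $\omega_i$ so close to $1$ that $L(\cdot,P_{t_1})$ also has a negative derivative at $a^\circ$ in direction $u$. This derivative depends only on the active pieces. Hence $a^\circ$ is not optimal for $P_t$, for any $t\in(0,t_1]$.

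Now take any $i$ and a piece active at $(a^\circ,\bar y_i)$. On $\Sigma$ this affine function is bounded above by the constant value of $\ell(\cdot,\bar y_i)$, with equality at the relative interior point $a^\circ$. It is therefore constant on $\Sigma$. In particular the pieces active at $(a^\circ,\bar y_i+th_i)$ are constant on $\Sigma$, so $a^\circ$ minimizes $L(\cdot,P_t)$ over $\Sigma$. It follows that no point of $\Sigma$ is optimal for $P_t$. As $\omega$ is positive, $\Sigma$ is exactly the set of optimal decisions for $P_0$. Thus $\Gamma>0$ on $(0,t_1]$.

Finally, $\Gamma$ is a linear combination of the values of three linear programs whose right-hand sides are affine in $t$. It is therefore continuous and piecewise linear with finitely many pieces. Since $\Gamma(0)=0$, the claim follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:werm}}]
Let $\pi$ have weight vector $w$ and output $\hat a$. Note that $|w|\le1$. All constants below depend only on $(\ell,\A,\Y)$.

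\smallskip
\textit{Step 1: $\Reg_p(\pi,\x)\ge c'|w|$.} Consider the polyhedron
\[
\mathcal P=\{\kappa\in\R^Q:\ \text{some $a\in\A$ has $\ell(a,\tilde y_j)\le\kappa_j$ for all $j$}\}.
\]
It is the sum of $\R_+^Q$ and the convex hull of its vertices. It has at least two vertices, since a single vertex would give a common minimizer. Each vertex is the unique minimizer over $\mathcal P$ of $\ip\lambda\cdot$ for some probability vector $\lambda$ with positive entries.

Take a vertex $\kappa^1$ with such a vector $\lambda^1$, and let $\gamma>0$ be the minimum of $\ip{\lambda^1}{\kappa-\kappa^1}$ over the other vertices $\kappa$. Move along the segment from $\lambda^1$ to the vector of another vertex, and let $\lambda^\circ$ be the last point at which $\kappa^1$ is optimal. By continuity, some vertex $\kappa^2\ne\kappa^1$ is also optimal at $\lambda^\circ$. For $\epsilon\in(0,1]$ put $\lambda=(1-\epsilon)\lambda^\circ+\epsilon\lambda^1$. Then
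\begin{equation}\label{eq:gap}
\ip{\lambda}{\kappa-\kappa^1}\ge\epsilon\gamma\qquad\text{for every vertex }\kappa\ne\kappa^1.
\end{equation}

Let $F_0=\dots=F_n=\sum_j\lambda_j\delta_{\tilde y_j}$, and set $X_i=\kappa^1_j-\kappa^2_j$ when $y_i=\tilde y_j$. With $b=\max_j|\kappa^1_j-\kappa^2_j|$ we have $|X_i|\le b$ and $\E X_i\ge-b\epsilon$. The vector $\kappa^1-\kappa^2$ is nonzero and has mean zero under $\lambda^\circ$, so it is not constant. Since $\lambda^\circ$ and $\lambda^1$ are positive, the variance of $X_i$ is at least some $v_0>0$ that does not depend on $\epsilon$.

The sum $S=\sum_iw_i(X_i-\E X_i)$ has $\E S^2\ge v_0|w|^2$ and $\E S^4\le3(2b)^4|w|^4$. By H\"older's inequality,
\[
\E S^+=\tfrac12\E|S|\ge\tfrac12(\E S^2)^{3/2}(\E S^4)^{-1/2},
\]
which is at least a constant times $|w|$. The Paley--Zygmund inequality for $S^+$ then gives $c_1\in(0,b]$, independent of $\epsilon$ and $w$, with $\Prob(S>c_1|w|)\ge c_1$. Choose $\epsilon=c_1|w|/b$.

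On the event $S>c_1|w|$ we have $\sum_iw_iX_i>0$. Equivalently, $\ip{\hat\lambda}{\kappa^1}>\ip{\hat\lambda}{\kappa^2}$, where $\hat\lambda$ is the vector of weighted empirical frequencies. The vector $(\ell(\hat a,\tilde y_j))_j$ minimizes $\ip{\hat\lambda}\cdot$ over $\mathcal P$. It is therefore the sum of a nonnegative vector and a convex combination of vertices other than $\kappa^1$. By \eqref{eq:gap}, $R(\hat a,F_0)\ge\epsilon\gamma$ on this event. This proves Step 1 with $c'=c_1^2\gamma/b$.

\smallskip
\textit{Step 2: $\Reg_p(\pi,\x)\ge c_0t_0\rho_1-C'|w|$.} Let $k$ attain the maximum defining $\rho_1$, so that $d_k\ge\rho_1$ and $\rho_1\sqrt k\le1$. Put $t=t_0\rho_1$ and $F_i=P_{\min\{d_i,t\}}$ for $0\le i\le n$. Then $W_\infty(F_i,F_j)\le|d_i-d_j|$.

Write $y_i=\bar y_{\iota_i}+\min\{d_i,t\}h_{\iota_i}$ with independent labels $\iota_i\sim\omega$. Replacing $\min\{d_i,t\}$ by $t$ affects only the indices $i<k$, and changes the weighted loss by at most $t\sum_{i<k}w_i\le t\sqrt k\,|w|\le|w|$. The weighted frequencies of the labels have expected $\ell_1$ distance at most $\sqrt Q\,|w|$ from $\omega$. Therefore
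\[
\E\sup_{a\in\A}\Big|\sum_iw_i\ell(a,y_i)-L(a,P_t)\Big|\le\Big(1+\sqrt Q\max_{\A\times\Y}|\ell|\Big)|w|=:\tfrac12C'|w|.
\]
It follows that $\E R(\hat a,P_t)\le C'|w|$. Since $F_0=P_0$, Lemma~\ref{lem:pair} gives Step 2. Combining the two steps, $(1+C'/c')\Reg_p(\pi,\x)\ge c_0t_0\rho_1$.

\smallskip
\textit{Step 3: the upper bound.} Let $k$ be the number of samples with $d_i\le\rho_1$. Then $d_{k+1}>\rho_1$, which forces $(k+1)^{-1/2}\le\rho_1$. If $k=0$, then $\rho_1=1$ and every decision has regret at most $GD$. Otherwise, put equal weights on the first $k$ samples, and let $a^*$ be optimal for $F_0$. Replacing the samples by the copies $y_i^0$ changes the empirical loss, uniformly in $a$, by at most $d_k\le\rho_1$ in expectation. For the i.i.d.\ copies, Dudley's entropy bound \citep[Chapter 5]{W19} shows that the empirical means of the $G$-Lipschitz family $\ell(a,\cdot)-\ell(a^*,\cdot)$, $a\in\A$, have expected uniform deviation $O(GD\sqrt{m/k})$. Since $k^{-1/2}\le\sqrt2\rho_1$, the regret is $O(\rho_1)$.
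\end{proof}

\section{Proofs for Section~\ref{sec:stable}}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:cone}}]
Let $\mathcal E_v=\{e\in\mathcal E:\ip ev\ge-2r\}$. The system $\ip ew\ge-\ip ev$, $e\in\mathcal E_v$, is solved by $w=-v$, and its right-hand sides are at most $2r$. By \eqref{eq:hoffman} it has a solution with $|w|\le2Hr$. Then $v+w\in\mathcal K$.

Let $u\in\mathcal K$. If the constraint $\nu$ is tight at $a$, then $\ip\nu v\ge0$, so $\ip\nu u\ge0$. If it is tight at $a'$, then $\ip{-\nu}v\ge0$, so $\ip\nu{-u}\ge0$. If coordinate $i$ is fixed in $\Sl$, then $v_i=0$, so both signs of the $i$-th coordinate vector belong to $\mathcal E_v$ and $u_i=0$. This proves the two feasibility claims.

Let $j$ be active at $(a,y)$ and $j'$ be active at $(a',y')$. Then
\[
\ip{\alpha_j}a+\beta_j(y)\ge\ip{\alpha_{j'}}a+\beta_{j'}(y),\qquad
\ip{\alpha_{j'}}{a'}+\beta_{j'}(y')\ge\ip{\alpha_j}{a'}+\beta_j(y').
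\]
Adding these inequalities gives $\ip{\alpha_{j'}-\alpha_j}v\ge-2\|y-y'\|\ge-2r$. Hence $\alpha_{j'}-\alpha_j\in\mathcal E_v$, and $\ip{\alpha_j}u+\ip{\alpha_{j'}}{-u}\le0$. Maximizing over the active $j$ and $j'$ gives \eqref{eq:mono}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:stable}}]
Let $r=W_\infty(F,F')$ and let $a'$ be optimal for $F'$. For $\lambda>0$, let $a_\lambda$ minimize $L(a,F)+\frac\lambda2|a-a'|^2$ over $\A$, and put $v=a'-a_\lambda$. By Lemma~\ref{lem:cone}, take $u\in\mathcal K$ with $|u-v|\le2Hr$. The optimality conditions at $a_\lambda$ and at $a'$ give
\[
\E_F[\ell'(a_\lambda,y;u)]\ge\lambda\ip vu,\qquad\E_{F'}[\ell'(a',y';-u)]\ge0.
\]
Averaging \eqref{eq:mono} over an optimal coupling shows that the two left-hand sides have a nonpositive sum. Hence $\ip vu\le0$, and $|v|^2\le\ip v{v-u}\le2Hr|v|$. Thus $|a_\lambda-a'|\le2Hr$. Any limit point of $a_\lambda$ as $\lambda\to0$ is optimal for $F$. Exchanging the roles of $F$ and $F'$ completes the proof.
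\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:test}}]
The profile is convex as a partial minimum of a convex function. Let $z,z'\in I$ and let $a$ attain $g(z)$. The conditions $a+w\in\Sl$ and $w_l=z'-z$ form a solvable system in $w$, with normals in $\mathcal E$ and right-hand sides at most $|z'-z|$. By \eqref{eq:hoffman} there is a solution with $|w|\le H|z'-z|$. Hence $g(z')\le g(z)+GH|z'-z|$.

We construct $\xi^-$; the construction of $\xi^+$ follows by reversing the sign of coordinate $l$. Put $b=A+3T/8$, $\sigma=g'_+(b)$ and $r=T/(32H)$. Fix a point $a^\circ$ attaining $g(b)$. It does not depend on the batch, and it minimizes $L(a,F_0)-\sigma a_l$ over $\Sl$. So there is a subgradient $\bar\gamma$ of $L(\cdot,F_0)$ at $a^\circ$ such that
\begin{equation}\label{eq:kkt}
\ip{\bar\gamma}u\ge\sigma u_l\qquad\text{for every direction $u$ feasible for $\Sl$ at $a^\circ$.}
\end{equation}
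The subdifferential of $\ell(\cdot,y)$ at $a^\circ$ is the convex hull of the active slopes, and takes finitely many values as $y$ varies. The subdifferential of $L(\cdot,F_0)$ at $a^\circ$ is the Minkowski average of these polytopes, because directional derivatives commute with the expectation. Thus $\bar\gamma=\E_{F_0}[\gamma(y)]$ for a measurable choice of subgradients $\gamma(y)$ of $\ell(\cdot,y)$ at $a^\circ$, and $|\gamma(y)|\le G$. Define
\[
\hat\gamma=\frac1k\sum_{i\in B}\gamma(y_i^0),\qquad
\phi=\frac1k\#\{i\in B:\|y_i-y_i^0\|>r\},\qquad
\xi^-=H|\hat\gamma-\bar\gamma|+2GH\phi.
\]

Suppose that a solution $\hat a$ of \eqref{eq:tilted} has $\hat a_l\ge A+T/2$. Apply Lemma~\ref{lem:cone} to $a^\circ$ and $\hat a$. Since $v_l\ge T/8>2Hr$, the cone $\mathcal K$ contains a point with positive $l$-th coordinate. The system $u\in\mathcal K$, $u_l\ge1$ is therefore solvable, and by \eqref{eq:hoffman} it has a solution of norm at most $H$. Scaling it down, we obtain $u\in\mathcal K$ with $u_l=1$ and $|u|\le H$. Then
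\begin{align*}
\sigma\ \overset{(a)}{\le}\ \ip{\bar\gamma}u
\ &\overset{(b)}{\le}\ H|\hat\gamma-\bar\gamma|+\frac1k\sum_{i\in B}\ell'(a^\circ,y_i^0;u)\\
&\overset{(c)}{\le}\ \xi^--\frac1k\sum_{i\in B}\ell'(\hat a,y_i;-u)
\ \overset{(d)}{\le}\ \xi^-+\theta.
\end{align*}
Here $(a)$ is \eqref{eq:kkt}, and $(b)$ uses that $\gamma(y_i^0)$ is a subgradient. In $(c)$ we apply \eqref{eq:mono} to the pairs at distance at most $r$; for the other pairs the sum of the two derivatives is at most $2GH$. Finally, $(d)$ is the optimality condition for $\hat a$ in the feasible direction $-u$. This proves \eqref{eq:right}.

We have $\E|\hat\gamma-\bar\gamma|^2\le G^2/k$. By \eqref{eq:safe}, $\E\phi\le k^{-1/2}$, and $\phi$ has variance at most $1/(4k)$. The $L^2$ norm of $\xi^-$ is thus at most $(1+2+1)GH/\sqrt k$. Changing one pair changes $\xi^-$ by at most $4GH/k$. The bounded differences inequality \citep[Chapter 2]{W19} gives $\Prob(\xi^->\E\xi^-+\lambda GH/\sqrt k)\le e^{-\lambda^2/8}$, which implies the tail bound.
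\end{proof}

\section{Proofs for Section~\ref{sec:policy}}

The index $\rho_p$ enters the upper bounds only through the next lemma.

\begin{lemma}\label{lem:safe}
Let $0<T\le D$, and let $K\ge1$ be an integer with $\rho_p\sqrt K\le T/(D+32H)$. Then $K\le n$, and every batch $B\subset\{1,\dots,K\}$ satisfies \eqref{eq:safe}.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:safe}}]
Put $r=T/(32H)$. We have $\rho_p\sqrt K<\min\{1,r\}$. Since $\rho_p\ge(n+1)^{-1/2}$, it follows that $K\le n$. By \eqref{eq:rho}, $\min\{1,d_KK^{1/(2p)}\}\le\rho_p\sqrt K$, and so $d_KK^{1/(2p)}\le r$. For $p<\infty$ and $i\le K$, Markov's inequality gives $\Prob(\|y_i-y_i^0\|>r)\le(d_K/r)^p\le K^{-1/2}$. For $p=\infty$ this probability is zero.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:upper}}]
Fix a coordinate $l$, and condition on the samples and signs used for earlier coordinates. The slice, the profile $g$ and the batches are now fixed, and the samples in these batches have not been used. Let $N$ be the number of rounds. Let $[A_j,A_j+T_j]$ be the window after $j$ moves, $0\le j\le N$, and put $b_j=A_j+3T_j/8$. Write $M=8GH\tau$, so that $|\theta_j|=M/T_j$.

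\smallskip
\textit{Step 1: one round.} Since $k_j\le2(T_j/\tau)^2$, all indices in $B_j$ are at most
\[
K_j:=m\sum_{j'\ge j}k_{j'}\le2m\cdot\tfrac{16}7\,(T_j/\tau)^2\le5m(T_j/\tau)^2.
\]
The assumption on $\tau$ gives $\rho_p\sqrt{K_j}\le T_j/(D+32H)$. By Lemma~\ref{lem:safe}, the batches exist and Lemma~\ref{lem:test} applies in every round.

Let $Z_j$ be $T_j/M$ times the variable $\xi^-$ of round $j$. Conditionally on the earlier rounds, $Z_j$ is independent of $\theta_j$ and $\E[Z_j^2]\le1/4$, because $k_j\ge(T_j/\tau)^2$. By \eqref{eq:right},
\begin{equation}\label{eq:move}
\text{a right move in round $j$ implies}\quad g'_+(b_j)\le\theta_j+\frac{Z_jM}{T_j}\le\frac{(1+Z_j)M}{T_j}.
\end{equation}

Let $z^*$ minimize $g$, and define the nondecreasing function $f(z)=g(\max\{z,z^*\})-g(z^*)$. A left move leaves $A_j$ unchanged, and a right move gives $A_{j+1}=A_j+T_j/4=b_j-T_j/8$. Hence $f(A_{j+1})-f(A_j)\le(1+Z_j)M/4$, and
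\begin{equation}\label{eq:onestep}
\E\big[f(A_{j+1})-f(A_j)\ \big|\ \text{earlier rounds}\big]\le3M/8.
\end{equation}

The windows form a Markov chain with finitely many states. Let $U$ be the largest value of $\E[f(A_N)-f(A_{j_0})]$ when the chain is started at any round $j_0\le N$, from any of the $2^{j_0}$ windows that $j_0$ moves can produce. Then $0\le U<\infty$. Fix a start that attains $U$, and put $z_0=\max\{A_{j_0},z^*\}$. Let $J$ be the first round $j\ge j_0$ with $A_{j+1}>z_0$. If there is no such round, then $f(A_N)=f(A_{j_0})$ and we set $X=0$. Otherwise round $J$ is a right move, $A_J\le z_0<b_J$, and we set $X=g(b_J)-g(z_0)\ge0$.

\smallskip
\textit{Step 2: $\E X\le2M$.} Let $\lambda>0$ be such that $X>\lambda M$ is possible. Then there is a deterministic $\delta>0$ with $g(z_0+\delta)-g(z_0)=\lambda M$. On the event $\{J=j,\ X>\lambda M\}$ we have $b_j>z_0+\delta$. This has two consequences. First, $3T_j/8=b_j-A_j>\delta$. Second, $g'_+(b_j)\ge\lambda M/\delta$ by convexity, so \eqref{eq:move} gives $1+Z_j\ge\lambda T_j/\delta$. Since $\E(1+Z_j)^2\le9/4$, Markov's inequality yields
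\[
\Prob(X>\lambda M)\le\sum_{j:\,T_j>8\delta/3}\frac94\cdot\frac{\delta^2}{\lambda^2T_j^2}\le\frac94\cdot\frac9{64}\cdot\frac{16}7\cdot\frac1{\lambda^2}\le\frac1{\lambda^2}.
\]
Therefore $\E X\le M\int_0^\infty\min\{1,\lambda^{-2}\}\,d\lambda=2M$.

\smallskip
\textit{Step 3: a bound on $U$.} In every round $j>J$ the window lies to the right of $z^*$, so $g'_+(b_j)\ge0$. By \eqref{eq:move}, the move is then to the left whenever $\theta_j<0$ and $Z_j<1$. This has conditional probability at least $\frac12\cdot\frac34=\frac38$.

Suppose that $J$ exists and let $J'=\min\{J+8,N\}$. Let $\mathcal G$ be the event that the rounds $J+1,\dots,J'-1$, of which there are at most seven, are all left moves. Given the history up to the end of round $J$, it has probability at least $q_0=(3/8)^7$. We claim that $A_N\le b_J$ on $\mathcal G$. If $J'=N$, then $A_N=A_{J+1}\le b_J$. Otherwise the window after $J'$ moves has right endpoint
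\[
A_{J+1}+(3/4)^8T_J\le A_{J+1}+T_J/8=b_J,
\]
and it contains all later windows. Thus $f(A_N)-f(A_{j_0})\le X$ on $\mathcal G$. Outside $\mathcal G$ we still have $f(A_{J+1})-f(A_{j_0})\le X$. Whenever $J$ exists, therefore,
\[
f(A_N)-f(A_{j_0})\le X+\big[f(A_{J'})-f(A_{J+1})\big]+\mathbf 1_{\mathcal G^c}\big[f(A_N)-f(A_{J'})\big].
\]
We take expectations, using Step 2 for the first term and \eqref{eq:onestep} for the second. For the third we use the Markov property at $J'$, noting that $\mathcal G$ is determined by the first $J'$ moves. This gives
\[
U\le2M+7\cdot\tfrac38M+(1-q_0)U,\qquad\text{and so}\qquad U\le5M/q_0.
\]

\smallskip
\textit{Step 4: conclusion.} Since $f(A_0)=0$, we have $\E f(A_N)\le5M/q_0$. The mirror argument, based on \eqref{eq:left}, gives the same bound on the expectation of $g(\min\{A_N+T_N,z^*\})-g(z^*)$. The sum of these two random quantities is the minimum of $g-g(z^*)$ over the final window. That window is shorter than $\tau$ and $g$ is $GH$-Lipschitz. The chosen value $a_l$ therefore satisfies
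\[
\E\big[g(a_l)-\min g\big]\le10M/q_0+GH\tau.
\]
Now $\min g$ is the minimum of $L(\cdot,F_0)$ over the current slice, and $g(a_l)$ is its minimum over the next one. The first slice is $\A$ and the last is the output of the policy. Summing over $l$ proves the proposition with $C_0=80/q_0+1$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:lower}}]
We use the distributions of Lemma~\ref{lem:pair} and Le Cam's two-point method.

\smallskip
\textit{Step 1: a kink at every scale.} For $t\in(0,t_0]$ and $\mu\in[0,1]$, let $P_{t,\mu}=(1-\mu)P_0+\mu P_t$ and $v(\mu)=\min_aL(a,P_{t,\mu})$. Cut $\A$ by the hyperplanes on which two pieces with different slopes tie at an atom of $P_0$ or $P_t$. On each resulting cell $L(\cdot,P_{t,\mu})$ is affine, so its minimum is attained at a vertex of a cell. The number of such vertices is at most some $N_0$ that does not depend on $t$. Since $|L(a,P_t)-L(a,P_0)|\le t$, the function $v$ is a minimum of at most $N_0$ affine functions with slopes in $[-t,t]$.

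Let $\kappa(\mu)\le2t$ be the drop in the slope of $v$ at $\mu$. Then
\[
c_0t=\Gamma(t)=2v(\tfrac12)-v(0)-v(1)=\sum_{\text{kinks }\mu}\kappa(\mu)\min\{\mu,1-\mu\}.
\]
Some term is at least $c_0t/N_0$. With $\mu_0=c_0/(2N_0)$, its kink $\mu_t$ satisfies $\mu_0\le\mu_t\le1-\mu_0$ and $\kappa(\mu_t)\ge4\mu_0t$. In particular $\mu_0\le1/2$. By concavity of $v$, for all $a\in\A$ and $0<\epsilon\le\mu_0$,
\begin{equation}\label{eq:kink}
R(a,P_{t,\mu_t-\epsilon})+R(a,P_{t,\mu_t+\epsilon})\ge2v(\mu_t)-v(\mu_t-\epsilon)-v(\mu_t+\epsilon)\ge4\mu_0t\epsilon.
\end{equation}

\smallskip
\textit{Step 2: two instances.} Let $k$ attain the maximum in \eqref{eq:rho}, so that $d_k>0$. With $c_2=\min\{t_0,\mu_0/2\}$, set
\[
t=c_2\min\{1,d_kk^{1/(2p)}\},\qquad\epsilon=\frac{\mu_0}{4\sqrt k},\qquad b=\frac{\mu_0\epsilon}2.
\]
Let $Y$ be uniform on $[0,1]$, and let $\iota\sim\omega$ be independent of $Y$. For $|\mu-\mu_t|\le\epsilon$ define
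\[
S_\mu=t\min\{1,(\mu-Y)^+/b\},
\]
and let $\tilde P_\mu$ be the law of $\bar y_\iota+S_\mu h_\iota$. The variable $S_\mu$ equals $0$ with probability $1-\mu$, equals $t$ with probability $\mu-b$, and is otherwise uniform on $(0,t)$. Hence $|L(a,\tilde P_\mu)-L(a,P_{t,\mu})|\le tb$ for all $a$, and \eqref{eq:kink} gives
\begin{equation}\label{eq:sep}
R(a,\tilde P_{\mu_t-\epsilon})+R(a,\tilde P_{\mu_t+\epsilon})\ge4\mu_0t\epsilon-4tb=2\mu_0t\epsilon.
\end{equation}
The two instances are
\[
F_i^\pm=\tilde P_{\mu_t\pm\epsilon_i},\qquad\epsilon_i=\epsilon\,(1-d_i/d_k)^+,\qquad0\le i\le n,
\]
where $\epsilon_i=\epsilon$ for all $i$ if $k=n+1$.

We check the local condition. Since $S_\mu-S_{\mu'}=\int_{\mu'}^\mu(t/b)\mathbf 1\{z-b<Y<z\}\,dz$, Minkowski's integral inequality gives $W_p(\tilde P_\mu,\tilde P_{\mu'})\le|\mu-\mu'|\,t\,b^{1/p-1}$, also for $p=\infty$. Using $\epsilon/b=2/\mu_0$ and $b\le k^{-1/2}$, we obtain for either sign
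\[
W_p(F_i^\pm,F_j^\pm)\le|d_i-d_j|\cdot\frac2{\mu_0}\cdot\frac{t\,k^{-1/(2p)}}{d_k}\le|d_i-d_j|.
\]
The case $j=0$ is Definition~\ref{def:local}.

\smallskip
\textit{Step 3: testing.} For $i\ge k$ we have $F_i^+=F_i^-$. For $i<k$, the Kullback--Leibler divergence of $F_i^+$ from $F_i^-$ is at most the $\chi^2$ divergence of the law of $S_{\mu_t+\epsilon_i}$ from that of $S_{\mu_t-\epsilon_i}$. Since $\epsilon+b\le\mu_0/2$, this divergence is
\[
4\epsilon_i^2\Big(\frac1{1-\mu_t+\epsilon_i}+\frac1{\mu_t-\epsilon_i-b}\Big)\le\frac{12\epsilon^2}{\mu_0}\le\frac1{2k}.
\]
By Pinsker's inequality, the two laws of $\mathbf y$ are within total variation distance $1/2$. Integrating \eqref{eq:sep} against the minimum of these two laws shows that the two expected regrets of any policy sum to at least $\mu_0t\epsilon$. One of them is at least $\mu_0t\epsilon/2=c_2\mu_0^2\rho_p/8$.
\end{proof}

Theorem~\ref{thm:main} follows from Proposition~\ref{prop:lower} and from Proposition~\ref{prop:upper} with $\tau=3\sqrt m(D+32H)\rho_p$.

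\section{Proofs for Sections~\ref{sec:rank} and~\ref{sec:insights}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rank}}]
Fix $p$ and an admissible instance. Put $\bar\rho=(D+32H)\rho_p$, and for a window of length $T$ put $k^*=\lfloor(T/\bar\rho)^2\rfloor$. By Lemma~\ref{lem:safe}, $k^*\le n$ and Lemma~\ref{lem:test} applies to the batch $\{1,\dots,k\}$ for every $k\le k^*$.

The current slice and window are determined by the sequence of earlier moves, and there are fewer than $2^{mN}$ such sequences. Apply Lemma~\ref{lem:test} to each of them and to each $k\le k^*$. By a union bound, all the resulting variables satisfy $\xi^\pm\le\eta_k$, except with probability at most
\[
2^{mN}\cdot2n\cdot e^{-(\Lambda-4)^2/8}=1/n.
\]
Assume that they do. We bound the increase, in one move, of the minimum of $g$ over the window $[A,A+T]$.
\begin{itemize}
\item If $k^*=0$, then $T<\bar\rho$, and the increase is at most $GH\bar\rho$ because $g$ is $GH$-Lipschitz.
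\item Suppose that one of the two tests in Definition~\ref{def:rank} succeeds at some $k\le k^*$. If the resulting move is to the right, \eqref{eq:right} gives $g'_+(A+3T/8)\le0$, so discarding the left quarter does not change the minimum. A left move is treated in the same way with \eqref{eq:left}.
\item Otherwise $k^*\ge1$ and both tests fail at $k^*$. Then \eqref{eq:right} with $\theta=\eta_{k^*}$ and \eqref{eq:left} with $\theta=-\eta_{k^*}$ give $g'_+(A+3T/8)\le2\eta_{k^*}$ and $g'_-(A+5T/8)\ge-2\eta_{k^*}$. Discarding either quarter increases the minimum by at most $T\eta_{k^*}/2$. Since $k^*\ge(T/\bar\rho)^2/2$, this is at most $\Lambda GH\bar\rho$.
\end{itemize}
Each final window has length at most $D/(n+1)$, and the regret never exceeds $GD$. Summing over moves and coordinates, the expected regret is at most
\[
mN\Lambda GH\bar\rho+\frac{mGHD}{n+1}+\frac{GD}n.
\]
The theorem follows because $N=O(\log2n)$, $\Lambda=O(\sqrt{m\log2n})$ and $1/n\le2\rho_p$.
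\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:rates}}]
By Theorems~\ref{thm:werm} and~\ref{thm:main}, it suffices to evaluate \eqref{eq:rho}; the first column is the case $p=1$.

With two sources, the first $k$ terms vanish and the terms of index $k+1,\dots,n$ are nonincreasing. The term of index $k+1$ is of order $\zeta k^{-(1-1/p)/2}$, and the last term is at most $\zeta/\sqrt k$.

Under drift, the term of index $i\le n$ is $\min\{\Delta\,i^{1/2+1/(2p)},i^{-1/2}\}$. The two expressions cross at $i=\Delta^{-1/(1+1/(2p))}\le n$, where they equal $\Delta^{1/(2+1/p)}$.

In dimension $s$, the term of index $i\le n$ is of order $\min\{n^{-1/s}i^{1/s+1/(2p)-1/2},i^{-1/2}\}$. The two expressions cross at $i=n^{2/(2+s/p)}\le n$, and the first is monotone in $i$. The maximum is therefore attained, up to constants, at $i=1$ or at the crossing point.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:exact}}]
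For the lower bound, let all distant samples be equal to $\zeta$, and let $F_0$ be any distribution on $[0,2\zeta]$. The local condition holds and the distant samples carry no information. Decisions above $2\zeta$ are dominated by the decision $2\zeta$. What remains is the i.i.d.\ problem on $[0,2\zeta]$, whose minimax regret is $2\zeta V_k$ by scaling.

For the upper bound, let $b$ be the empirical $q$-quantile of the distant samples, and let $b^0$ be that of their copies $y_i^0$. Then $|b-b^0|\le\zeta$. Let $\hat F$ be the empirical distribution function of these copies, and identify $F_0$ with its distribution function. The regret of $b^0$ is the integral of $|F_0(y)-q|$ between $b^0$ and the $q$-quantile of $F_0$. Between these two points, $\hat F(y)$ and $F_0(y)$ are on opposite sides of $q$. Hence
\[
\E R(b^0,F_0)\le\int_0^1\E|\hat F(y)-F_0(y)|\,dy\le\frac1{2\sqrt{n-k}}.
\]
Using only $b$, choose an interval $I\subset[0,1]$ of length $2\zeta$ that contains $[b-\zeta,b+\zeta]\cap[0,1]$, and hence contains $b^0$. For decisions in $I$, projecting the demand onto $I$ changes the loss by an amount that does not depend on the decision. The $k$ close samples are independent of $I$. Project them onto $I$, and apply a rescaled policy whose i.i.d.\ worst-case regret is arbitrarily close to $V_k$. Given $I$, its expected loss exceeds $\min_{a\in I}L(a,F_0)\le L(b^0,F_0)$ by at most an amount arbitrarily close to $2\zeta V_k$. Adding the two errors completes the proof.
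\end{proof}

\end{document}
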